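\documentclass{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{On Fair Best Response Dynamics: A Short Proof via Peak Congestions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a linear congestion game with $n\ge3$ players, and a best response dynamics divided into blocks of $T$ steps, in each of which every player moves at least once and at most $\beta$ times. Fanelli, Moscardelli and Skopalik proved that after $T\lceil\log\log n\rceil$ steps the social cost is $O(\beta)$ times the optimum. We give a short, self-contained proof, with the explicit factor $32\max\{\beta,4\}$. The idea is to evaluate Rosenthal's potential at the vector of the highest congestions reached during a block. Independently of this, we simplify the accompanying lower bound construction, using affine planes and a known Max-Cut instance. For games that depend on $\beta$ and have sufficiently many players, this raises the lower bound from $\Omega(\beta^{1-\epsilon})$ to $\Omega(\beta)$.
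\end{abstract}

\centerline{{\bf Keywords}: Congestion Games, Best Response Dynamics, Potential Function.}

\section{Introduction}

In a congestion game each of $n$ players selects a set of resources and pays their total delay. The delay of a resource is determined by the number of its users, and here it is always a linear function with nonnegative coefficients. If the players take turns at choosing a cheapest strategy, how soon does the sum of their costs come close to its minimum? The answer depends on how evenly the turns are distributed.

{\bf Related work.}
Improving moves lead to a pure Nash equilibrium by Rosenthal's potential argument \cite{R}, and the cost of such an equilibrium is within a factor $5/2$ of the optimum \cite{AAE,CK}. Reaching one can take exponentially many moves \cite{ARV}. Awerbuch et al.\ \cite{AAEMS} showed that best responses can even keep the approximation ratio at $\Omega(\sqrt n/\log n)$ for exponentially long, although nobody waits more than polynomially many steps for a turn. In contrast, if every player gets a bounded, nonzero number of turns per round, then $O(\log\log n)$ rounds yield a constant ratio \cite{FFM,FM}.

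Fanelli, Moscardelli and Skopalik \cite{FMS} connected these two regimes. Their main theorem states that, with between one and $\beta$ turns per player in each round, the ratio is $O(\beta)$ after $\lceil\log\log n\rceil$ rounds. They also gave a lower bound of $\Omega(\beta^{1-\epsilon})$, and showed that $\beta$ plays no role in symmetric games. They point out that the method of \cite{FFM,FM} gives only $O(\beta^2)$, and theirs is the only earlier proof of the $O(\beta)$ bound known to us. It first reduces the game to one with identical delays. Its central step \cite[Lemma~3]{FMS} then places a virtual frontier on every resource, divides the congestion above it into an infinite sequence of levels, attributes each level to portions of the preceding one, and shows that the levels decay geometrically.

{\bf Our Contribution.}
We prove the main theorem of \cite{FMS} in full (Theorem~\ref{ub}), with no reduction, frontier or levels. They are replaced by one observation: \emph{a resource reaches its peak congestion one player at a time, and each of these players pays the delay she creates}. Thus the potential of the vector of peaks exceeds the initial potential by at most the total paid by the movers. This vector need not belong to any state, since different resources peak at different times, but its potential is defined all the same.

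The other ingredients are known, and we prove them where they are used. Bounding the final potential by the costs of the last moves comes from \cite[Lemma~1]{FMS}, which adapts \cite{FFM,FM}; see also \cite[Lemma~4.2]{CFGS}. Lemma~\ref{amgm} is an estimate of the kind used for the price of anarchy \cite{AAE,CK}. Summing the movers' costs, and taking a square root of the ratio in every round, go back to \cite{FFM,FM}.

We also give a shorter lower bound construction (Theorem~\ref{lb}). For integers $\beta\ge256$, $L\ge1$ and $n\ge10\beta^L$, it produces a game in which the ratio stays $\Omega(\beta^{1-2^{-L}})$ for exponentially many rounds. The hidden constant is absolute, so $L=\lceil\log\log\beta\rceil$ gives $\Omega(\beta)$. This is the only part of the paper that relies on an outside result, namely a Max-Cut instance of Michel and Scott \cite{MS}.

Section~\ref{model} fixes the notation. The whole proof of the main theorem is in Section~\ref{upper}, and the lower bound is in Section~\ref{lower}. Section~\ref{symm} recovers the result for symmetric games, and Section~\ref{concl} closes with some remarks.

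\section{Model and Definitions}\label{model}

A \emph{linear congestion game} has players $1,\dots,n$ and a finite set $E$ of resources, with delays $f_e(x)=a_ex+b_e$, where $a_e,b_e\ge0$. Each player has a family of subsets of $E$ as her strategies, and the game is \emph{symmetric} if these families coincide. In a state $S=(s_1,\dots,s_n)$, the \emph{congestion} $n_e(S)$ is the number of players using $e$. Player $i$ pays $c_i(S)=\sum_{e\in s_i}f_e(n_e(S))$, and the \emph{social cost} is $C(S)=\sum_ic_i(S)$. We fix a state $S^*=(s_1^*,\dots,s_n^*)$ of minimum social cost and write
\[
o_e=n_e(S^*),\qquad \opt=C(S^*)=\sum_{e}o_ef_e(o_e).
\]

For any vector $x=(x_e)_{e\in E}$ of nonnegative integers, its \emph{potential} is
\[
\Phi(x)=\sum_e\sum_{j=1}^{x_e}f_e(j).
\]
When a state appears as the argument of such a function, it stands for its vector of congestions. Linearity gives $C(S)\le2\Phi(S)$. When one player changes strategy, $\Phi$ changes by exactly as much as her cost, since the same terms enter and leave both sums.

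A \emph{best response} of a player is a strategy of minimum cost against the current strategies of the others. She keeps her strategy if it already has minimum cost, and this still counts as a move. A \emph{best response dynamics} is a sequence of such moves, so $\Phi$ never increases along it. We use the terminology of \cite{FMS}, and all logarithms are binary.

\begin{definition}[Coverings, Liveness and Fairness]
A \emph{$T$-covering} $(S^0,\dots,S^T)$ is a sequence of $T$ best responses that includes a move of every player. It is \emph{$\beta$-bounded} if nobody moves more than $\beta$ times. A concatenation of $T$-coverings satisfies the \emph{$T$-Minimum Liveness Condition}. If they are all $\beta$-bounded, it satisfies the \emph{$(T,\beta)$-Fairness Condition}.
\end{definition}

Within a covering, $\pi(t)$ is the player who moves at step $t$, and $c_{\pi(t)}(S^t)$ is the \emph{immediate cost} of that move. The step of player $i$'s last move is $\mathrm{last}(i)$.

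\section{The Impact of Fairness}

We begin with the main theorem. The lower bound that follows is logically independent of it.

\subsection{Upper bound}\label{upper}

Define
\[
\rho(x)=\sum_{i=1}^n\sum_{e\in s_i^*}f_e(x_e+1)=\sum_eo_ef_e(x_e+1).
\]
Lemma~\ref{amgm} bounds $\rho$ in terms of $\Phi$. At the vector of peak congestions, Lemma~\ref{peak} bounds $\Phi$ in terms of $\rho$. The theorem follows by substituting one bound into the other.

\begin{lemma}\label{amgm}
For every vector $x$ of nonnegative integers and every $\lambda\ge2$, we have $\rho(x)\le\Phi(x)/\lambda+\lambda\,\opt$.
\end{lemma}
\begin{proof}
Since $o_ex_e\le x_e^2/(2\lambda)+\lambda o_e^2/2$ and $o_e$ is a nonnegative integer,
\[
o_ef_e(x_e+1)=a_eo_ex_e+o_ef_e(1)
\le\frac1\lambda\sum_{j=1}^{x_e}f_e(j)+\Big(\frac\lambda2+1\Big)o_ef_e(o_e).
\]
Sum over $e$ and use $\lambda/2+1\le\lambda$.\qed
\end{proof}

\begin{lemma}\label{peak}
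Let $(S^0,\dots,S^T)$ be a $\beta$-bounded $T$-covering, and let $m_e=\max_{0\le t\le T}n_e(S^t)$. Then
\[
\Phi(S^T)\le\rho(m)\qquad\text{and}\qquad\Phi(m)\le\Phi(S^0)+\beta\rho(m).
\]
\end{lemma}
\begin{proof}
Player $i$ can always choose $s_i^*$, so each of her moves has immediate cost at most $\sum_{e\in s_i^*}f_e(m_e+1)$. These $n$ bounds add up to $\rho(m)$.

Order the users of a resource $e$ in $S^T$ by the times of their last moves. When the $j$-th makes her last move, the first $j-1$ are already on $e$, so she pays at least $f_e(j)$ for it. Summing over $e$ and $j$,
\begin{equation}\label{last}
\Phi(S^T)\le\sum_{i=1}^nc_i(S^{\mathrm{last}(i)})\le\rho(m).
\end{equation}
For each $j$ with $n_e(S^0)<j\le m_e$, some move raises the congestion of $e$ from $j-1$ to $j$, and the mover pays $f_e(j)$ for $e$. For a fixed $e$ these moves are distinct. Summing over $e$ and $j$, and recalling that nobody moves more than $\beta$ times,
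\begin{equation}\label{all}
\Phi(m)-\Phi(S^0)\le\sum_{t=1}^Tc_{\pi(t)}(S^t)\le\beta\rho(m).
\end{equation}
\qed
\end{proof}

\begin{theorem}\label{ub}
Consider a linear congestion game with $n\ge3$ players and a best response dynamics, started in any state, that satisfies the $(T,\beta)$-Fairness Condition. Every state $S$ reached after at least $T\lceil\log\log n\rceil$ best responses satisfies $C(S)\le32\max\{\beta,4\}\,\opt$.
\end{theorem}
\begin{proof}
For any of the coverings and any $\lambda\ge2\beta$, the two lemmata give $\rho(m)\le\Phi(S^0)/\lambda+\rho(m)/2+\lambda\,\opt$. Hence
\begin{equation}\label{rec}
\Phi(S^T)\le\rho(m)\le\frac2\lambda\,\Phi(S^0)+2\lambda\,\opt.
\end{equation}
Let $\Phi_k$ be the potential after $k$ coverings, and let $u_k=\max\{\beta,n^{2/2^k}\}$. We show by induction that $\Phi_k\le16u_k\opt$. Since $m_e\le n$, inequality (\ref{last}) gives $\Phi_1\le(n+1)\opt\le16u_1\opt$. Since $u_k\le u_{k+1}^2$, inequality (\ref{rec}) with $\lambda=4u_{k+1}$ gives
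\[
\Phi_{k+1}\le\Big(\frac{8u_k}{u_{k+1}}+8u_{k+1}\Big)\opt\le16u_{k+1}\opt.
\]
For $k=\lceil\log\log n\rceil$ we have $n^{2/2^k}\le4$. From the end of that covering onwards, $C(S)\le2\Phi(S)\le2\Phi_k\le32\max\{\beta,4\}\,\opt$.\qed
\end{proof}

The assumption $n\ge3$ only makes $\lceil\log\log n\rceil$ positive. For $n\le2$, the bound on $\Phi_1$ gives $C(S)\le6\,\opt$ after one covering.

\subsection{Lower bound}\label{lower}

We keep the two-stage plan of \cite{FMS}. First, teams of players arranged in a tree keep one another away from the optimum, by moves that leave their costs unchanged. Then a small perturbation with exponentially long dynamics makes these moves strictly improving. What changes is the implementation: lines of an affine plane replace the address gadgets of \cite{FMS}, and ``bets'' replace the trigger and reset players.

Where \cite{FMS} adapts a construction of Skopalik and V\"ocking \cite{SV}, we use the following result as it stands. A \emph{flip} moves one vertex across a cut, and it is \emph{improving} if it increases the weight of the cut.

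\begin{proposition}[{\cite[Theorem~2.1]{MS}}]\label{cut}
For every $r\ge1$ there are a graph on $8r+4$ vertices with integer (possibly negative) edge weights and an initial cut, such that the unique sequence of improving flips ending in a local optimum has length $\Omega(3^r)$.
\end{proposition}

\begin{theorem}\label{lb}
Let $\beta\ge256$, $L\ge1$ and $n\ge10\beta^L$ be integers. There are a linear congestion game with $n$ players, a number $T$, and a best response dynamics made of $2^{\Omega(n)}$ $\beta$-bounded $T$-coverings, in which every state $S$ satisfies
\[
C(S)\ge\frac{\beta^{1-2^{-L}}}{160}\,\opt>0.
\]
\end{theorem}
\begin{proof}
Let $q_0$ be the least power of two that is at least $\sqrt\beta$. For $1\le j<L$, let $q_j$ be the greatest power of two with $4q_j^2\le\beta q_{j-1}$. Then $16q_j^2>\beta q_{j-1}$, and since $\sqrt\beta\ge16$, induction gives
\[
\sqrt\beta\le q_j\le\beta,\qquad q_j\ge(\beta/16)^{1-2^{-j-1}}\qquad(0\le j<L).
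\]
Put $q_L=1$ and $w_j=(2/\beta)^j$.

\medskip\noindent\emph{The tree game.}
Take the complete $\beta$-ary tree of depth $L$, and place a \emph{team} of $q_j$ players at each node of depth $j$. Each player has a \emph{home} strategy, consisting of one resource, different for different players. Its delay is $w_jx/q_j$ if $j\ge1$, and the constant $2q_0w_1$ at the root. Her other strategies are called \emph{away}. The player at a leaf has just one, a new resource of constant delay $q_{L-1}w_L$.

A node $v$ of depth $j<L$ has its own copy of the plane $\mathbb F_{q_j}^2$. We identify the children of $v$ with distinct points, which is possible as $q_j^2\ge\beta$. Such a point carries all the home resources of the child's team. Every other point carries one new resource of delay $w_{j+1}x$. The players of $v$ receive distinct slopes in $\mathbb F_{q_j}$. The away strategies of a player are the lines of her slope, a line standing for all the resources on its points.

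Suppose that everybody is away. A point of the plane of $v$ that lies on $\ell$ chosen lines costs each of its users $\ell w_{j+1}$. A line has $q_j$ points and meets each of the other $q_j-1$ chosen lines exactly once. So every player of $v$ pays $(2q_j-1)w_{j+1}$, \emph{whichever lines are chosen}.

Call a node \emph{blocked} if it is the root, or if all the lines of its parent's team pass through it. At a blocked node of depth $j\ge1$, going home would cost more than $q_{j-1}w_j/q_j$. This is at least $2q_jw_{j+1}$ if $j<L$, and it equals the away cost if $j=L$. At the root, going home costs $2q_0w_1$. Consequently:
\begin{quote}
$(*)$ If everybody is away, all away strategies of a player at a blocked node have minimum cost.
\end{quote}
When everybody is at home, the social cost is $2q_0^2w_1+\sum_{j=1}^L2^j\le14+2^{L+1}$. When everybody is away, the leaves alone pay $2^Lq_{L-1}\ge2^L\beta^{1-2^{-L}}/16$.

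\medskip\noindent\emph{The auxiliary game.}
This game is built from \emph{fines}. To put a fine $\delta$ on strategies $s,s'$ of two different players, add a common new resource of delay $\delta x$ to $s$ and $s'$. To each other strategy of these two players, add a new resource of constant delay $\delta$. Apart from a constant, both players now pay $\delta$ if $s$ and $s'$ are played together, and nothing otherwise.

A \emph{bet} on a player $p$ is a strategy of another player that names $p$ and one strategy of $p$. It is \emph{right} when $p$ plays that strategy. When it is wrong, the bettor and $p$ are both fined.

Introduce a \emph{relay} player for each node other than the root. There are at most $3\beta^L$ team players and $2\beta^L$ relays. The remaining players, at least $n/2$ of them, are the vertices of the largest graph from Proposition~\ref{cut} that fits, padded with isolated vertices. The strategies are as follows.
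\begin{itemize}
\item A vertex chooses a side of the cut. The ends of an edge of weight $z$ are fined $|z|$ for being on the same side if $z>0$, and on opposite sides if $z<0$. The saving in these fines from a flip equals the gain in the weight of the cut.
\item A relay chooses any bet on any vertex, with fine $1/n$.
\item A player of an inner node chooses any bet on the relay of any child of that node, with fine $1/n^2$. Players at leaves take no part.
\end{itemize}
If all bets on a player are right, every change of her strategy makes them all wrong. Hence:
\begin{quote}
$(**)$ If all bets on a player are right, they charge her the same amount for every change of strategy. This amount is less than $1$ for a vertex and less than $1/n$ for a relay.
\end{quote}

The final game is the sum of the two games, on disjoint sets of resources: a player taking part in both chooses one strategy in each. We multiply all auxiliary delays by a positive factor so small that they contribute at most $1$ to the social cost of any state. Fines are quoted below before this scaling. Now $0<\opt\le15+2^{L+1}\le10\cdot2^L$, so every state in which all team players are away has the claimed cost.

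\medskip\noindent\emph{The dynamics.}
A \emph{sweep} goes once through the vertices in a fixed order and performs each flip that is improving when its turn comes. It has at most $n$ flips, and at least one unless it starts at a local optimum. Starting from the cut of Proposition~\ref{cut}, there is therefore $K=2^{\Omega(n)}$ such that, for each $k\le K+1$, the $k$-th sweep flips some vertex $p_k$.

For $k=1,\dots,K$, the $k$-th covering will start in a state with the following properties, and we choose the initial state to have them for $k=1$. All team players are away, and the cut is the one obtained after $k-1$ sweeps. Every relay has a right bet on $p_k$. Every player of an inner node has a right bet on the relay of its first child.

The covering consists of the $k$-th sweep followed by $\mathrm{visit}(\mathrm{root})$. At a leaf $v$, the procedure $\mathrm{visit}(v)$ gives one turn to the player of $v$, who stays where she is. If $v$ has children $v_1,\dots,v_\beta$, put $v_{\beta+1}=v_1$ and do the following for $\ell=1,\dots,\beta$:
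\begin{enumerate}
\item The relay of $v_\ell$ switches to the right bet on $p_{k+1}$.
\item Each player of $v$ in turn chooses her line through $v_\ell$, together with the right bet on the relay of $v_{\ell+1}$.
\item Run $\mathrm{visit}(v_\ell)$.
\end{enumerate}

We check that all these moves are best responses. A vertex has one turn in the sweep, so the bets on her are right at that turn. Since the weights are integers, $(**)$ shows that flipping strictly lowers her cost exactly when the flip is improving. After the sweep, the bet of every relay is wrong.

In step~1, the bets on the moving relay are those of the team of $v$, and they are right. Any right bet saves her the fine $1/n$, so by $(**)$ her move has minimum cost and is strictly improving. It also makes the bets of the team wrong.

Every node is blocked throughout its visit. In step~2, the new line therefore has minimum cost by $(*)$. The new bet has minimum cost too, and is strictly cheaper than the old one. Staying away is a best response at a leaf, again by $(*)$.

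At the end, the required properties hold for $k+1$. The players of inner nodes have moved $\beta$ times each and all other players once. So we have a $\beta$-bounded $T$-covering, with $T$ independent of $k$.\qed
\end{proof}

With $\epsilon=2^{-L}$, Theorem~\ref{lb} gives the ratio $\Omega(\beta^{1-\epsilon})$ for $\beta$ up to order $n^{1/\log(1/\epsilon)}$, which is the trade-off of \cite[Theorem~2]{FMS}. Our game depends on $\beta$, and for other values of $\epsilon$ we must round $\log(1/\epsilon)$ up. The statement in \cite{FMS} mentions neither restriction, although the construction there also depends on $\beta$ and has an integer number of levels.

The first part of the next corollary matches Theorem~\ref{ub}. The second improves the bound $\Omega(n^{1/4}/\log n)$ of \cite[Corollary~1]{FMS}.

\begin{corollary}
There are linear congestion games with best response dynamics of length $2^{\Omega(n)}$ in which the ratio $C(S)/\opt$ is always
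\begin{itemize}
\item[(i)] at least $\beta/320$, under the $(T,\beta)$-Fairness Condition for some $T$, for any given integers $\beta\ge256$ and $n\ge10\beta^{\lceil\log\log\beta\rceil}$;
\item[(ii)] $\Omega(n^{1/3})$, under the $T$-Minimum Liveness Condition for some $T\le3n$, for any sufficiently large $n$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $L=\lceil\log\log\beta\rceil$, so that $\beta^{2^{-L}}\le2$. For (ii), take $L=1$ and $\beta=\lfloor n^{2/3}\rfloor$. Then $T\le n+\beta q_0\le n+2\beta^{3/2}\le3n$.\qed
\end{proof}

\section{Symmetric Congestion Games}\label{symm}

The averaging argument that \cite{FMS} uses for symmetric games also fits the proof of Section~\ref{upper}, again without a reduction to identical delays.

\begin{theorem}
Consider a symmetric linear congestion game with $n\ge3$ players and a best response dynamics satisfying the $T$-Minimum Liveness Condition. Every state $S$ reached after at least $T\lceil\log\log n\rceil$ best responses satisfies $C(S)\le128\,\opt$.
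\end{theorem}
\begin{proof}
The mover at step $t$ of a covering can choose any of $s_1^*,\dots,s_n^*$. By averaging, her immediate cost is at most $\rho(S^{t-1})/n$. By Lemma~\ref{amgm} and $\Phi(S^{t-1})\le\Phi(S^0)$, this is at most $(\Phi(S^0)/\lambda+\lambda\,\opt)/n$ for every $\lambda\ge2$. The proof of (\ref{last}) does not involve $\beta$, and its first inequality now gives $\Phi(S^T)\le\Phi(S^0)/\lambda+\lambda\,\opt$. The induction in the proof of Theorem~\ref{ub} therefore applies with $1$ in place of $\beta$.\qed
\end{proof}

\section{Conclusion and Extensions}\label{concl}

The $O(\beta)$ bound comes from counting immediate costs in two ways. The last moves pay for the final potential, and all the moves together pay for the rise to the peak congestions. Fairness enters only in the second count, inequality (\ref{all}).

The argument needs little from the model. Lemma~\ref{peak} holds, with the same proof, for all nonnegative nondecreasing delays. Moreover, it only requires each mover $i$ to choose a strategy that is no more expensive than $s_i^*$ at that moment. For linear delays, the bound of Theorem~\ref{ub} thus holds at the end of the $k$-th covering, for every $k\ge\lceil\log\log n\rceil$, whenever the moves have this property, even if they are not improving.

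Our $\Omega(\beta)$ examples use $\beta^{\Theta(\log\log\beta)}$ players. We do not know whether a number of players polynomial in $\beta$ is enough.

\end{document}
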